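# The Cost of Symmetric Mixing in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Takezawa, Koloskova and Stich (2026) showed that gradient noise enters the convergence bound of Decentralized SGD through a sum $S(W)$ over all eigenvalues of a symmetric mixing matrix $W$. We ask how much smaller this coefficient can be on the same links if symmetry is dropped. Consider $n$ nodes on a ring, each allowed to communicate with nodes at most $k$ positions away. Symmetric matrices have $S(W)=\Omega(n/k^2)$ for large $n$. We prove that, for fixed $k$, the optimum over all doubly stochastic matrices is $n^{\Theta(2^{-k})}$. The upper bound is attained by an explicit, fixed, nonnegative matrix in which each node sends at most two messages per round. The lower bound makes no assumption on the structure of the weights. In particular, the least range that permits a polylogarithmic coefficient is $(1+o(1))\log_2\log n$. At this range, the transient-iteration bound of unmodified Decentralized SGD falls from $n^5$ to $n^3$ with homogeneous data, and from $n^{11}$ to $n^7$ with heterogeneous data, up to logarithms.

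## 1 Introduction

In Decentralized SGD (Lian et al., 2017), every node alternates a stochastic gradient step with a weighted average over its neighbors. The weights form a mixing matrix $W$. Most analyses describe $W$ by its spectral gap (Koloskova et al., 2020). For symmetric $W$, Takezawa et al. (2026) replaced the gap in the noise term by

$$S(W)=\frac1n\sum_{i=2}^n\frac{\lambda_i^2}{1-\lambda_i^2},$$

and they suggested this quantity as a target for topology design.

On a ring, their coefficient has order $n$, compared with $n^2$ for the inverse gap. No symmetric weighting does better, even with links to second or third neighbors. However, the algorithm does not need symmetry. Double stochasticity is enough to preserve the network average, and $S(W)$ extends naturally to such matrices. This raises a question:

> *Is the size of $S(W)$ forced by the locality of the links, or by the symmetry of the weights?*

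Non-reversible Markov chains are known to shorten mixing times roughly quadratically, so one might expect a similar gain. We find a much larger one. Links of range $2,3,4,\dots$ give $S(W)$ of order at most $n^{1/2},n^{1/4},n^{1/8},\dots$, up to logarithms, and this halving of the exponent is optimal up to an absolute factor.

The contributions are the following:

- We construct mixing matrices of range $k\ge2$ with $S(W)=\tilde O(n^{2^{1-k}})$ and mixing time $O(n)$.
- We prove that every doubly stochastic matrix of range $k$ has $1+S(W)\ge n^{2^{-k}/26}/(20000k)$.
- We extend the non-convex bound of Takezawa et al. to non-symmetric matrices, which turns the construction into improved guarantees for Decentralized SGD.

**Notation:** We write $J=\frac1n\mathbf 1\mathbf 1^\top$ and $a_+=\max\{a,0\}$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The symbol $\tilde O$ hides powers of $\log n$.

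## 2 Problem Setup

The nodes minimize $f=\frac1n\sum_i f_i$, where $f_i(x)=\mathbb E\,F_i(x;\xi_i)$. All nodes start from the same point $x^{(0)}$, and $F_0=f(x^{(0)})-\inf f$ is finite.

### 2.1 Assumptions

**Assumption 1.** The matrix $W$ is nonnegative, with $W\mathbf 1=W^\top\mathbf 1=\mathbf 1$.

**Assumption 2.** Each $f_i$ is $L$-smooth, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. Given the past, the stochastic gradients are unbiased, independent across nodes, and of variance at most $\sigma^2$.

For $n>2k$, identify the nodes with $\mathbb Z_n$. Let $\mathcal W(n,k)$ be the set of matrices that satisfy Assumption 1 and have $W_{ij}=0$ whenever the cyclic distance between $i$ and $j$ exceeds $k$. We call $k$ the *range*. Define

$$S(W)=\frac1n\sum_{t\ge1}\|W^t-J\|_F^2,\qquad \tau(W)=\sum_{t\ge0}\|W^t-J\|_{\rm op}.$$

We call $\tau$ the mixing time. For symmetric $W$, the first quantity is the eigenvalue sum of Section 1, and $1/p\le\tau\le2/p$, where $p=1-\max_{i\ge2}\lambda_i^2$.

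### 2.2 Decentralized SGD

The update is

$$x_i^{(r+1)}=\sum_jW_{ij}\left(x_j^{(r)}-\eta\nabla F_j(x_j^{(r)};\xi_j^{(r)})\right).$$

Let $\bar x^{(r)}$ be the average iterate, and let $\Xi^{(r)}=\frac1n\sum_i\mathbb E\|x_i^{(r)}-\bar x^{(r)}\|^2$ be the consensus error. If the $f_i$ are constant and the noise variance equals $\sigma^2$, then $\Xi^{(r)}\to\eta^2\sigma^2S(W)$. Thus $S(W)$ measures exactly the disagreement created by noise, with or without symmetry.

**Proposition 1 (Takezawa et al., 2026, Theorem 1).** *Let Assumptions 1 and 2 hold, with $W$ symmetric and $p>0$. For a suitable $\eta$, the average of $\mathbb E\|\nabla f(\bar x^{(r)})\|^2$ over $R$ rounds is*

$$O\left(\sqrt{\frac{L\sigma^2F_0}{nR}}+\left(\left(\sigma^2S(W)+\frac{(1-p)\zeta^2}{p^2}\right)\frac{L^2F_0^2}{R^2}\right)^{1/3}+\frac{LF_0}{Rp}\right).$$

## 3 Related Work

**Noise and Topology:** Vogels et al. (2023) and Versini et al. (2026) give other refined accounts of topology in Decentralized SGD. In the consensus literature, sums such as $S(W)$ are known as mean-square deviation or coherence. Xiao et al. (2007) optimize such a sum over symmetric weights. Linear growth in one dimension is known for translation-invariant feedback (Bamieh et al., 2012) and for reversible weights on geometric graphs (Lovisari et al., 2013). Our matrices belong to neither class.

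**Non-reversible Mixing:** Diaconis et al. (2000) obtained mixing time $O(n)$ on a doubled path. Chen et al. (1999) showed that lifting gains at most a roughly quadratic factor, and Jung et al. (2010) applied lifts to averaging. Non-reversibility does not improve the order of the mixing time on the plain cycle (Gerencsér, 2011), although it helps once connections are added (Gerencsér and Hendrickx, 2019). Linear mixing time with local links is therefore a known phenomenon. To our knowledge, the bounds on $S(W)$ below are new.

**Faster Decentralized Optimization:** Directed communication is used by Assran et al. (2019), Ying et al. (2021), and Nguyen and He (2026). Exponential graphs mix quickly but require long links. Methods with several accelerated gossip steps per update reach $\tilde O(n^3)$ transient iterations on a ring, even with heterogeneous data (Lu and De Sa, 2021; Yuan et al., 2022). We keep the algorithm fixed and change only its weights.

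## 4 Convergence Results without Symmetry

Section 5 outlines the proofs, and the appendices give them in full.

### 4.1 Main Theorems

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $k\ge2$ and $n>2k$, there is an explicit $W\in\mathcal W(n,k)$ such that*

$$S(W)\le C^k\,n^{2^{1-k}}\log^2n,\qquad \tau(W)\le C^kn.$$

*Each row and each column of $W$ has at most two nonzero off-diagonal entries.*

**Theorem 2.** *For all $k\ge1$, $n>2k$ and $W\in\mathcal W(n,k)$,*

$$1+S(W)\ge\frac{n^{2^{-k}/26}}{20000\,k}.$$

The next proposition connects these results to optimization. For symmetric matrices it reduces to Proposition 1.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $\tau=\tau(W)<\infty$. For a suitable $\eta$, the quantity $\frac1R\sum_{r<R}\mathbb E\|\nabla f(\bar x^{(r)})\|^2$ is*

$$O\left(\sqrt{\frac{L\sigma^2F_0}{nR}}+\left(\left(\sigma^2S(W)+\zeta^2(\tau-1)^2\right)\frac{L^2F_0^2}{R^2}\right)^{1/3}+\frac{LF_0\tau}{R}\right).$$

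For comparison, we record the standard obstruction for normal matrices. These include all symmetric and all circulant matrices.

**Proposition 3.** *If $W\in\mathcal W(n,k)$ is normal, then $S(W)\ge\frac{n}{4\pi^2k^2}-\frac1n$ and $\tau(W)\ge\frac{n^2}{4\pi^2k^2}$.*

### 4.2 Discussion

**Optimal Exponent:** Let $S^*(n,k)$ be the infimum of $S$ over $\mathcal W(n,k)$. For fixed $k\ge2$, the two theorems give

$$\frac1{26}\,2^{-k}\le\liminf_{n\to\infty}\frac{\log S^*(n,k)}{\log n}\le\limsup_{n\to\infty}\frac{\log S^*(n,k)}{\log n}\le2\cdot2^{-k}.$$

With symmetric weights, the exponent is $1$ for every fixed $k$.

**Critical Range:** At $k=\lceil\log_2\log_2n\rceil+1$, we have $n^{2^{1-k}}\le2$, and $C^k$ is polylogarithmic. Theorem 1 then gives $S=\tilde O(1)$. Conversely, Theorem 2 shows that $S=\tilde O(1)$ requires $2^k=\Omega(\log n/\log\log n)$. The threshold is therefore $(1+o(1))\log_2\log n$.

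**Transient Iterations:** Fix $L,F_0,\sigma>0$ and $\zeta$. The first term in Proposition 2 dominates once $R$ exceeds a multiple of $n^3(S+\zeta^2\tau^2)^2+n\tau^2$. Table 1 lists the resulting guarantees.

*Table 1: Bounds in the non-convex case, with logarithmic factors omitted.*

| Weights | Range | $S$ | $\tau$ | Transient, $\zeta=0$ | Transient, $\zeta>0$ |
|---|---|---|---|---|---|
| Best symmetric | at most polylogarithmic | $n$ | $n^2$ | $n^5$ | $n^{11}$ |
| Theorem 1 | $2$ | $n^{1/2}$ | $n$ | $n^4$ | $n^7$ |
| Theorem 1 | $3$ | $n^{1/4}$ | $n$ | $n^{3.5}$ | $n^7$ |
| Theorem 1 | $\lceil\log_2\log_2n\rceil+1$ | $1$ | $n$ | $n^3$ | $n^7$ |

The last two columns compare upper bounds. Theorem 2 and Proposition 3 limit the coefficients in those bounds, and hence the noise-induced consensus error. They are not lower bounds on the optimization error.

**Other Networks:** The nodes of any connected graph with $n\ge3$ can be ordered cyclically so that consecutive nodes are at most three hops apart (Karaganis, 1968). Theorem 1 therefore applies to every connected network if nodes within $3k$ hops may communicate. Theorem 2 also covers strips and tori of width $k$, since numbering their nodes column by column gives range $k$.

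## 5 Proof Sketch

View $W$ as the transition matrix of a random walk. Then

$$c(t)=\tfrac1n\|W^t\|_F^2$$

is the probability that two independent walks, started at the same uniformly random node, coincide at time $t$. The sequence $c(t)$ is nonincreasing, and $S=\sum_{t\ge1}(c(t)-1/n)$. To make $S$ small, the law of the walk must spread at nearly linear speed on every time scale.

**Upper Bound:** Start with a strand that carries the walk in one direction. Split it into two parallel branches of different speeds, and merge them after $\ell$ positions. This *detour* changes the arrival time by a random amount of order $\ell$. The mechanism is a discrete form of shear dispersion (Taylor, 1953).

If detours of each dyadic length occupy a fraction $1/A$ of a strand, the walk spreads over about $t/A$ nodes in time $t$. Such a walk contributes about $A$ to $S$, ignoring logarithms. Long detours need detours of their own, so the construction is recursive. We stagger the detours of parallel strands, so that each level adds only one strand.

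Let $\mu_j$ be the fraction of the ring with at least $j$ strands. To achieve $S\approx B$, level $j$ can afford $A_j=B/\mu_j$. This gives

$$\mu_{j+1}\approx\mu_j/A_j=\mu_j^2/B.$$

The fractions decay doubly exponentially, so the deepest level can be left without detours.

**Lower Bound:** The key step, Lemma 6, shows that the same squaring is unavoidable. Suppose an almost invariant part of the network has mass $\beta$. If $S$ is small, its walks must have substantially different velocities. A long trajectory uses at least one of every $k$ consecutive positions that it crosses, so walks that behave differently must use the remaining positions.

This yields an almost invariant part of mass about $\beta^2/(kS)$ that occupies one position fewer in every window. After $k$ repetitions it has positive mass and no positions, which is a contradiction. The ring must therefore be too short to allow $k$ repetitions.

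## 6 Conclusion

On rings with links of range at least two, the linear growth of the noise coefficient comes from the restrictions usually placed on the weights. Without them, its optimal exponent is $\Theta(2^{-k})$. The constant in this exponent remains open between $1/26$ and $2$. The results are asymptotic: we have not optimized the factor $C^k$, and we report no experiments.

## A Proof of Theorem 1

In this appendix, $a\lesssim b$ means $a\le C^kb$ for an absolute constant $C$. Put

$$M=\lceil\log_2n\rceil,\qquad B=n^{2^{1-k}}.$$

For $2\le j\le k$, let $A_j=2^{a_j}$ be the least power of two that is at least $6k^2MB^{2^{j-2}}$. Note that $A_k\ge\sqrt n$.

### A.1 Construction

**Columns:** We arrange the nodes in $N$ columns around a circle. A column of *depth* $j\le k$ has one node on each of $j$ ordered strands. Each strand has a *flux*, and the fluxes in a column sum to $1/2$. Between consecutive columns, one of three things happens:

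- all strands continue;
- one strand of flux $\phi$ splits into adjacent branches of flux $\phi/3$ and $2\phi/3$;
- one such pair of branches merges again.

Let $W_{xy}$ be the flux carried from $x$ to $y$ in the next column. Let $W_{xx}=1-\phi(x)$, where $\phi(x)$ is the flux at $x$. Inflow and outflow at $x$ both equal $\phi(x)$, so $W$ is doubly stochastic. All fluxes lie in $[\phi_0,1/2]$, where $\phi_0=3^{-k}$.

Number the nodes column by column. A link leaving a column of depth $j$ has length at most $j$, or at most $j+1\le k$ at a split. Hence $W\in\mathcal W(n,k)$. Each node has at most two incoming and two outgoing links.

**Blocks:** We define a block $\Gamma_j(m)$ of depth $j\in\{2,\dots,k\}$ and *rank* $m\in\{0,\dots,M\}$ recursively. Given $j$ strands, a *detour of rank $r$* for one of them is a copy of $\Gamma_{j+1}(r)$. That strand splits at the entrance of the copy, and its branches merge at the exit.

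The block $\Gamma_j(0)$ is a single column of depth $j$. The block $\Gamma_j(m)$ consists of two copies of $\Gamma_j(m-1)$. If $j<k$ and $m\ge a_j$, we insert between the copies $j$ successive detours of rank $m-a_j$, one for each strand. Each detour is followed by one column of depth $j$.

The $2^m$ copies of $\Gamma_j(0)$ produced by the doubling are the *leaves* of $\Gamma_j(m)$. A walk exits a block on the strand on which it entered.

**Lemma 1.** *At most $2^m/(2kB^{2^{j-2}})$ columns of $\Gamma_j(m)$ are not leaves. Consequently, the block has at most $2^{m+1}$ columns, and each strand, together with its branches, contains between $2^m$ and $\frac32 2^m$ nodes.*

*Proof.* Use downward induction on $j$. For $j=k$, every column is a leaf. For $j<k$, the insertions made at rank $r$ contribute at most

$$2^{m-r}\cdot j\,(2^{r-a_j+1}+1)\le3k2^m/A_j$$

columns. Summing over at most $M$ ranks gives the first claim. The others follow because a column has at most $k$ nodes. ∎

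**The Ring:** A *unit of rank $r$* is a detour of rank $r$ for a single strand of flux $1/2$, followed by a column of depth one. By Lemma 1, its number of nodes $u_r$ satisfies $2\cdot2^r<u_r\le4\cdot2^r$. Also $u_0=3$.

Let $m_0$ be maximal with $u_0+\dots+u_{m_0}\le n$, so that $n/16<2^{m_0}<n/2$. Take one unit of each rank $0,\dots,m_0$. Then repeatedly add the largest unit that fits in the remaining nodes. Since $u_{r+1}<4u_r$, each rank occurs at most four times. At most two nodes remain, and they become columns of depth one. Concatenate all these pieces in a circle.

### A.2 Useful Lemmas

The walk spends a geometric time of mean $1/\phi(x)$ at each node $x$ that it visits. The *passage time* through consecutive columns is the total time spent in them. Put $\kappa=\phi_0^2/16$.

**Lemma 2.** *Let $|\theta|\le\pi$.*

*(a) The characteristic function $\psi$ of a holding time satisfies $|\psi(\theta)|^2\le1-\theta^2/18$.*

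*(b) Let $\psi$ be the characteristic function of the passage time through a detour of rank $r$, on the strand that splits. If $|\theta|2^r\le\kappa$, then $|\psi(\theta)|^2\le1-(\theta2^r)^2/18$.*

*Proof.* (a) Since $\phi\le1/2$,

$$|\psi(\theta)|^2=\frac{\phi^2}{\phi^2+2(1-\phi)(1-\cos\theta)}\le\frac1{1+8\theta^2/\pi^2}\le1-\frac{\theta^2}{18}.$$

(b) A walk entering a block on a strand of flux $\phi'$ visits each node $x$ of that strand or its branches with probability $\phi(x)/\phi'$. Its mean passage time is therefore the number of these nodes divided by $\phi'$.

Let $\phi$ be the flux of the strand that splits. By Lemma 1, the slow branch has mean at least $3\cdot2^r/\phi$, and the fast branch has mean at most $\frac94 2^r/\phi$. The means thus differ by at least $2^r$.

Each branch has at most $2^{r+1}$ holding times, each with second moment at most $2/\phi_0^2$. Its passage time therefore has second moment at most $8\cdot4^r/\phi_0^2$. Taylor expansion of the two characteristic functions gives

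$$|\psi_1-\psi_2|\ge|\theta|2^r-8(\theta2^r)^2/\phi_0^2\ge\tfrac12|\theta|2^r.$$

Finally, $|\frac13\psi_1+\frac23\psi_2|^2\le1-\frac29|\psi_1-\psi_2|^2$. ∎

**Lemma 3.** *For $m\le m_0$, the passage time $T$ through $\Gamma_j(m)$ on any strand satisfies $\max_t\mathbb P(T=t)\lesssim A_j2^{-m}$.*

*Proof.* Let $\psi$ be the characteristic function of $T$. By Fourier inversion, $\mathbb P(T=t)\le\frac1{2\pi}\int_{-\pi}^\pi|\psi|$. The passage times through the leaves, the detours and the remaining columns are independent. The leaves alone give

$$|\psi(\theta)|^2\le\exp(-2^m\theta^2/18).\tag{1}$$

For $j=k$, integration gives $O(2^{-m/2})$, which suffices because $2^{m/2}\le\sqrt n\le A_k$. For $m<a_j$, the claim is trivial.

In the remaining case, suppose $\kappa A_j2^{-m}\le|\theta|\le\kappa$. Choose $r$ with $\kappa/2<|\theta|2^r\le\kappa$. Then $0\le r\le m-a_j$, and the strand has $2^{m-r}/A_j$ detours of rank $r$. Lemma 2(b) gives

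$$|\psi(\theta)|^2\le\exp\left(-\frac{\kappa2^m|\theta|}{72A_j}\right).$$

By (1), this bound also holds for $\kappa\le|\theta|\le\pi$. Integrate it, using $|\psi|\le1$ for $|\theta|<\kappa A_j2^{-m}$. ∎

**Lemma 4.** $\tau(W)\lesssim n$.

*Proof.* We first prove that, for some $\Lambda\lesssim n$,

$$\|v\|\le\Lambda\|(I-e^{i\theta}W)v\|\quad\text{for all complex }v\perp\mathbf 1\text{ and }|\theta|\le\pi.\tag{2}$$

Put $h=(I-e^{i\theta}W)v$, and fix a node $z$ of depth one. Let $T$ be the time of the first forward move of the walk $(X_t)$ into $z$. Optional stopping gives

$$v(x)=\psi_x\,v(z)+\mathbb E_x\sum_{t<T}e^{i\theta t}h(X_t),\qquad\psi_x=\mathbb E_xe^{i\theta T}.$$

The walk has at most one sojourn at each node before $T$. So the last term has modulus at most $\varepsilon:=\sqrt n\|h\|/\phi_0$, and $\mathbb E_xT\le n/\phi_0$.

If $|\theta|\le\phi_0/(2n)$, then $|\psi_x-1|\le1/2$ for all $x$. Averaging over $x$ and using $v\perp\mathbf 1$ gives $|v(z)|\le2\varepsilon$.

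For larger $|\theta|$, we have $1-|\psi_z|\gtrsim1$. If $|\theta|\ge\kappa$, this follows from Lemma 2(a) at $z$. Otherwise, apply Lemma 2(b) to a unit of the largest rank $r\le m_0$ with $|\theta|2^r\le\kappa$. For that rank, $|\theta|2^r\ge\min\{\kappa/2,\phi_0/32\}$. Taking $x=z$ now gives $|v(z)|\lesssim\varepsilon$.

In both cases $\max_x|v(x)|\lesssim\varepsilon$, which proves (2).

We pass from (2) to decay by a discrete Gearhart–Prüss argument (cf. Wei, 2021). Let $v\perp\mathbf 1$ be a unit vector. For an integer $m\ge1$, put $w_t=(m-|t-m|)W^tv$ for $0\le t\le2m$, and $w_t=0$ otherwise. Since $W$ is a contraction, Parseval's identity and (2) give

$$\tfrac23m^3\|W^{2m}v\|^2\le\sum_t\|w_t\|^2\le\Lambda^2\sum_t\|w_t-Ww_{t-1}\|^2\le2m\Lambda^2.$$

Thus $\|W^{2m}-J\|_{\rm op}\le1/2$ for $m=\lceil4\Lambda\rceil$. Submultiplicativity gives $\tau\le4m$. ∎

### A.3 Bound on $S(W)$

Let $N_j$ be the number of columns of depth at least $j$. For $j\ge2$, these columns are partitioned by the maximal blocks of depth $j$. Lemma 1 gives $N_{j+1}\le N_jB^{-2^{j-2}}$. Hence $N_j\le nB^{1-2^{j-2}}$, and

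$$N_jA_j\le12k^2MBn\qquad(2\le j\le k).\tag{3}$$

Fix $m\le m_0$. The blocks of rank $m$, taken over all depths, are disjoint, and every block of higher rank begins and ends with one. Within a unit, consecutive blocks of rank $m$ are separated by at most $k(2^m+1)$ columns. Between units of rank at least $m$, the separation is at most $12\cdot2^m+3$ columns. All gaps are therefore at most $8k2^m$.

Assign each node $x$ to the first block of rank $m$ that starts after its column. Each block receives $O(k^22^m)$ nodes. A walk from $x$ has crossed its assigned block after advancing $10k2^m$ columns.

Let $q(x,d)$ be the largest atom of the time that a walk from $x$ needs to advance $d$ columns. Given the strand on which the walk enters its assigned block, the passage time through that block is independent of the earlier and later times. So for $d\ge10k2^m$, Lemma 3 and (3) give

$$\sum_xq(x,d)\lesssim\sum_{j=2}^k\frac{N_j}{2^m}\cdot2^m\cdot\frac{A_j}{2^m}\lesssim\frac{MBn}{2^m}.$$

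Choose the largest admissible $m$, and use $q\le1$ when $d<10k$. This gives $\frac1n\sum_xq(x,d)\lesssim MB/(d+1)$ for all $0\le d<N$.

For $t<N$, the walk cannot have completed a lap. If $y$ lies $d$ columns after $x$, then $(W^t)_{xy}\le q(x,d)/\phi_0$. The expected time spent in that column is at most $1/\phi_0$. Therefore

$$\sum_{t<N}c(t)\le\frac1{n\phi_0^2}\sum_x\sum_{d<N}q(x,d)\lesssim M^2B.$$

For $t\ge N$, use $W^t-J=W^N(W^{t-N}-J)$. These times contribute at most

$$c(N)\,\tau\le\frac\tau N\sum_{t<N}c(t)$$

to $S(W)$. Since $N\ge n/k$, Lemma 4 gives $S(W)\lesssim M^2B$. ∎

## B Proof of Theorem 2

### B.1 Notation

Let $W\in\mathcal W(n,k)$ and $s=1+S(W)$. We may assume $s<\infty$. Let $(X_t)$ be the stationary walk with transition matrix $W$. We lift it to $\mathbb Z$, with steps in $[-k,k]$, and extend $W$ and all functions on the ring periodically. Write $\langle h\rangle=\frac1n\sum_{x\in\mathbb Z_n}h(x)$.

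Since $c(t)-1/n$ is nonincreasing, $c(t)\le s/t$ for $1\le t\le n$. Suppose a set $A$ contains $\alpha n$ nodes and each set $E_x$ contains at most $m$ nodes. Cauchy–Schwarz then gives

$$\mathbb P(X_0\in A,\ X_t\in E_{X_0})\le\sqrt{\alpha ms/t}\qquad(1\le t\le n).\tag{4}$$

We measure how slowly a function changes along the walk by

$$\operatorname{osc}_t(h)=\max_{r\le t}|h(X_r)-h(X_0)|,\qquad[h]=\sup_{t\ge1}\frac{\mathbb E\operatorname{osc}_t(h)}{\sqrt t}.$$

A function is *$w$-thin* if every $k$ consecutive nodes contain at most $w$ nodes of its support. Let $K$ be the power of two with $10^4ks\le K<2\cdot10^4ks$.

### B.2 Useful Lemmas

The first lemma is the usual martingale decomposition, as in Kipnis and Varadhan (1986).

**Lemma 5.** *(a) If $|h|\le H$ and $|Wh-h|\le\varepsilon$ pointwise, then*

$$Y_t=h(X_t)-h(X_0)-\sum_{r<t}(Wh-h)(X_r)$$

*is a martingale with $\mathbb EY_t^2\le2H\varepsilon t$.*

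*(b) If $|g|\le1$ and $|W^\top g-g|\le2/m$ pointwise, then $[g]\le12/\sqrt m$.*

*Proof.* (a) Each increment has variance at most $\mathbb E(h(X_1)-h(X_0))^2=2\langle h(h-Wh)\rangle\le2H\varepsilon$.

(b) The reversed walk has transition matrix $W^\top$. For $t\le m$, part (a) and Doob's inequality give

$$\mathbb E\max_{r\le t}|g(X_r)-g(X_t)|\le4\sqrt{t/m}+2t/m\le6\sqrt{t/m}.$$

The oscillation is at most twice this maximum. For $t>m$, use $\operatorname{osc}_t(g)\le2$. ∎

**Lemma 6 (thinning).** *Let $\beta\le1$ and $T$ be integer powers of two, put $\delta=\beta^2/K$, and assume $\delta^{-13}\le T\le n$. Suppose that $\chi:\mathbb Z_n\to[0,1]$ is $w$-thin, equals $1$ on at least $\beta n$ nodes, and has $[\chi]\le T^{-1/2}$.*

*Then there is a $(w-1)$-thin $\chi':\mathbb Z_n\to[0,1]$ that equals $1$ on at least $\delta n$ nodes and has $[\chi']\le(\delta^{12}T)^{-1/2}$.*

*Proof.* We use the four integer scales

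$$t=\delta^2T,\qquad t_1=\delta^4T,\qquad t_2=\delta^8T,\qquad\ell=\delta^{11}T.$$

Note that $\delta\le1/(10^4ks)$ and $8k/\delta\le\ell\le n/3$.

**Step 1: A coordinate with almost constant flux.** Put $\rho=\frac1t\sum_{r<t}(W^\top)^r\chi$, which takes values in $[0,1]$. We have $((W^\top)^r\chi)(X_r)=\mathbb E[\chi(X_0)\mid X_r\bmod n]$ and $\mathbb E\operatorname{osc}_t(\chi)\le\delta$. Therefore

$$\langle|\rho-\chi|\rangle\le\delta,\qquad\langle|W^\top\rho-\rho|\rangle\le\delta/t,\qquad\mathbb E|\rho(X_r)-\chi(X_0)|\le2\delta\quad(r\le t).\tag{5}$$

Define $u$ on $\mathbb Z$ by $u(0)=0$ and $u(z)-u(z-1)=\rho(z)$. Its drift $v=Wu-u$ is periodic, and $|v|\le k$. Let

$$\Phi(z)=\sum_{x<z\le y}\rho(x)W_{xy}-\sum_{y<z\le x}\rho(x)W_{xy}$$

be the net flux between $z-1$ and $z$. Then $|\Phi|\le k$ and $\Phi(z)-\Phi(z+1)=(W^\top\rho-\rho)(z)$.

Set $b=\rho\,(v-\Phi)$. We claim that

$$|b|\le2k\rho,\qquad\Big|\sum_{x\in I}b(x)\Big|\le4k^2\quad\text{for every interval }I.\tag{6}$$

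The first bound is immediate. For the second, put

$$Q(x,z)=\rho(x)\rho(z)\sum_yW_{xy}\left(1_{x<z\le y}-1_{y<z\le x}\right).$$

The row sums of $Q$ are $\rho v$, and its column sums are $\rho\Phi$. Moreover, $|Q|\le1$, and $Q(x,z)=0$ for $|x-z|>k$. In $\sum_Ib$, all terms with both indices in $I$ cancel. At most $2k(k+1)\le4k^2$ terms remain.

**Step 2: Few collisions force a large time average of $b$.** Put

$$Z=u(X_t)-u(X_0)-t\Phi(X_0),\qquad D=\frac{\beta t}{80s}\ge1.$$

Let $\alpha\ge\beta$ be the fraction of nodes where $\chi=1$. For each starting node, at most $4D+1\le5D$ endpoints satisfy both $\rho(X_t)\ge1/2$ and $|Z|\le D$. By (4),

$$\mathbb P\left(\chi(X_0)=1,\ \rho(X_t)\ge\tfrac12,\ |Z|\le D\right)\le\sqrt{\alpha\beta}/4\le\alpha/4.$$

By (5), $\mathbb P(\chi(X_0)=1,\ \rho(X_t)<1/2)\le4\delta\le\alpha/4$. Hence

$$\frac1t\mathbb E\left[\chi(X_0)|Z|\right]\ge\frac{\alpha D}{2t}\ge\frac{\beta^2}{160s}\ge62k\delta.$$

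Now decompose

$$Z=Y+\sum_{r<t}(v-\Phi)(X_r)+\sum_{r<t}\left(\Phi(X_r)-\Phi(X_0)\right).$$

Here $Y$ is a sum of $t$ martingale increments of variance at most $k^2$, so $\mathbb E|Y|\le k\sqrt t\le k\delta t$. The walk stays within $kt$ of $X_0$. Summing the absolute increments of $\Phi$ over that interval and using (5) gives $\mathbb E|\Phi(X_r)-\Phi(X_0)|\le2k\delta$.

Multiply the decomposition by $\chi(X_0)$. In the middle sum, replacing $\chi(X_0)$ by $\rho(X_r)$ costs at most $4k\delta$ per term in expectation, again by (5). We obtain

$$\mathbb E\Big|\frac1t\sum_{r<t}b(X_r)\Big|\ge55k\delta.\tag{7}$$

**Step 3: A slowly changing function correlated with $b$.** Put

$$\bar b=\frac1{t_1}\sum_{r<t_1}W^rb,\qquad h=\frac1{t_1}\sum_{r<t_1}\sum_{l<r}W^lb.$$

Then $h-Wh=b-\bar b$, with $|h|\le kt_1$ and $|h-Wh|\le4k$. Lemma 5(a) gives

$$\mathbb E\Big|\frac1t\sum_{r<t}(b-\bar b)(X_r)\Big|\le\sqrt8\,k\delta+2k\delta^2\le3k\delta.$$

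By (7) and stationarity, $\langle|\bar b|\rangle\ge52k\delta$. Define $g=\frac1{t_1}\sum_{r<t_1}(W^\top)^r\operatorname{sgn}(\bar b)$. Duality and Lemma 5(b) give

$$|g|\le1,\qquad\langle gb\rangle\ge52k\delta,\qquad[g]\le12/\sqrt{t_1}.\tag{8}$$

**Step 4: Removing one node from every window.** Consider the three events

$$\operatorname{osc}_{t_2}(g)>\delta,\qquad\operatorname{osc}_{t_2}(\chi)\ge\delta,\qquad|X_{t_2}-X_0|<\ell.$$

By Markov's inequality, the first two have probabilities at most $12\delta$ and $\delta$. By (4), the third has probability at most $\sqrt{2s\delta^3}\le\delta$. So from all but at most $14\delta n$ starting nodes, some trajectory avoids all three events. Call such a node $x$ *good* if also $\chi(x)\ge\delta$.

From a good node $x$, this trajectory stays in the support of $\chi$, keeps $g$ within $\delta$ of $g(x)$, and travels a distance of at least $\ell$. It cannot jump over $k$ consecutive nodes. Hence $x$ lies in an arc $I$ of $\ell$ nodes with the following property, where $g_I=g(x)$:

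> $(*)$ Every $k$ consecutive nodes of $I$ include a node $y$ with $\chi(y)>0$ and $|g(y)-g_I|\le\delta$.

Take a minimal subfamily of these arcs with the same union. It covers each node at most twice, so it has at most $2n/\ell$ members. Shorten overlapping arcs to make them disjoint without changing their union. This preserves $(*)$.

The *core* of an arc is obtained by deleting its first $k$ and last $k$ nodes. At most $4kn/\ell\le\delta n$ nodes are deleted in total. Hence at most $15\delta n$ nodes with $\chi\ge\delta$ lie outside the cores.

On the core of $I$, define

$$\chi'(x)=\min\left\{1,\ \frac{\chi(x)}\delta,\ \left(\frac{|g(x)-g_I|}\delta-1\right)_+\right\},$$

and set $\chi'=0$ outside the cores. The support of $\chi'$ is contained in that of $\chi$. A window of $k$ nodes that meets the core of $I$ lies inside $I$. By $(*)$, it contains a node where $\chi>0$ and $\chi'=0$. Thus $\chi'$ is $(w-1)$-thin.

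**Step 5: Mass and oscillation of $\chi'$.** Let $\beta'$ be the fraction of nodes where $\chi'=1$. Put $e=|g-g_I|$ on the core of $I$, and $e=|g|$ outside the cores.

We have $e\chi\le2\delta$ unless $\chi\ge\delta$ and $e\ge2\delta$. On a core, these two conditions imply $\chi'=1$. Since $e\le2$ on the cores and $e\le1$ elsewhere,

$$\langle e\chi\rangle\le2\delta+2\beta'+15\delta.$$

Apply (6) to each core, and then use (5):

$$\langle gb\rangle\le\frac{8k^2}\ell+2k\langle e\rho\rangle\le k\delta+2k\left(\langle e\chi\rangle+2\delta\right)\le39k\delta+4k\beta'.$$

Comparison with (8) gives $\beta'\ge\delta$.

The cores have at most $4n/\ell$ endpoints. For $r\ge1$, the probability that $X_0$ is within $kr$ of an endpoint is at most $\min\{1,12kr/\ell\}\le\sqrt{12kr/\ell}$. Otherwise, the first $r$ steps stay in one core or avoid all cores. It follows that

$$[\chi']\le\frac{[\chi]+[g]}\delta+\sqrt{\frac{12k}\ell}\le\frac{\delta^{-1}+12\delta^{-3}+\sqrt{12k}\,\delta^{-11/2}}{\sqrt T}\le\frac{\delta^{-6}}{\sqrt T}.\qquad∎$$

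### B.3 Iteration

Suppose that $n\ge K^{26\cdot2^k}$. The function $\chi_0\equiv1$ is $k$-thin and has $[\chi_0]=0$. Let $T_0$ be the largest power of two not exceeding $n$, and put

$$\beta_i=K^{-(2^i-1)},\qquad T_{i+1}=\beta_{i+1}^{12}T_i.$$

Then $\beta_0=1$ and $\beta_{i+1}=\beta_i^2/K$. Moreover,

$$T_0>n/2\ge K^{13(2^{k+1}-k-2)}=\prod_{i=1}^k\beta_i^{-13}.$$

Hence $T_i\ge\beta_{i+1}^{-13}$ for all $i<k$, and Lemma 6 applies $k$ times. The result is a $0$-thin function that equals $1$ somewhere. This is impossible, because a $0$-thin function vanishes.

Therefore $n^{2^{-k}/26}<K<20000\,ks$. ∎

## C Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Stack the iterates and the stochastic gradients as the rows of $X^{(r)}$ and $G^{(r)}$. Since all nodes start at the same point,

$$(I-J)X^{(r)}=-\eta\sum_{t=1}^r(W^t-J)G^{(r-t)}.$$

Split each $G^{(l)}$ into its conditional mean and its noise, and use the norm $(\frac1n\mathbb E\|\cdot\|_F^2)^{1/2}$. Noise terms from different nodes or rounds are orthogonal. Together they contribute at most $\eta\sigma\sqrt S$, where $S=S(W)$. This use of independence is the key observation of Takezawa et al. (2026).

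Because $(W^t-J)\mathbf 1=0$, we may subtract $\nabla f(\bar x^{(l)})$ from every row of the conditional mean. What remains has norm at most $L\sqrt{\Xi^{(l)}}+\zeta$. Thus

$$\sqrt{\Xi^{(r)}}\le\eta\sigma\sqrt S+\eta(\tau-1)\left(L\max_{l<r}\sqrt{\Xi^{(l)}}+\zeta\right).$$

Put $V=\sigma^2S+\zeta^2(\tau-1)^2$. For $\eta\le1/(2L\tau)$, induction gives $\Xi^{(r)}\le8\eta^2V$.

The matrix $W$ preserves averages. So for $\eta\le1/L$, smoothness gives the usual descent inequality

$$\mathbb Ef(\bar x^{(r+1)})\le\mathbb Ef(\bar x^{(r)})-\frac\eta2\mathbb E\|\nabla f(\bar x^{(r)})\|^2+\frac{\eta L^2}2\Xi^{(r)}+\frac{L\eta^2\sigma^2}{2n}.$$

Summing over the rounds,

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(\bar x^{(r)})\|^2\le\frac{2F_0}{\eta R}+\frac{L\eta\sigma^2}n+8L^2\eta^2V.$$

The claim follows by choosing

$$\eta=\min\left\{\frac1{2L\tau},\ \sqrt{\frac{nF_0}{L\sigma^2R}},\ \left(\frac{F_0}{L^2VR}\right)^{1/3}\right\}.\qquad∎$$

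**Proof of Proposition 3.** Let $v(x)=e^{2\pi ix/n}$, which is orthogonal to $\mathbf 1$. For the stationary walk,

$$1-\frac{\|Wv\|^2}{\|v\|^2}=\mathbb E\operatorname{Var}\left(v(X_1)\mid X_0\right)\le\mathbb E|v(X_1)-v(X_0)|^2\le\frac{4\pi^2k^2}{n^2}.$$

Hence $\lambda=\|W-J\|_{\rm op}$ satisfies $1-\lambda^2\le4\pi^2k^2/n^2$. If $W$ is normal, then $\|W^t-J\|_{\rm op}=\lambda^t$. Summing the geometric series gives $nS(W)\ge\lambda^2/(1-\lambda^2)$ and $\tau(W)\ge1/(1-\lambda^2)$, which imply the stated bounds. ∎
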